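\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{Sharp Finite-Sample Limits of Image Registration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much information two noisy images must share if they are to be aligned with error probability $\epsilon$. Suppose that there are $M$ candidate transformations, any two of which differ on at least $d$ pixels, and that matching pixels have mutual information $I$ and dispersion $V$. When the pixel marginals are bounded below and $1\ll\log M\ll d^{1/4}$, we show that
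$dI\ge\sqrt{dV}Q^{-1}(\epsilon)+\log M-\frac12\log\log M+c(\epsilon)+o(1)$
suffices, with $c(\epsilon)$ explicit. A converse shows that every term is optimal. The earlier condition of Raman and Varshney has $3\log M$ in place of $\log M$ and no converse. For transformations with few fixed points, we also prove a two-sided normal approximation whose constant depends on neither the channel nor the alphabet. Finally, we find the finite-sample error of the max mutual information decoder and show that it is minimax, which gives the cost of universality to within $o(1)$ nats.
\end{abstract}

\section{Introduction}

Before two scans of one object can be compared, their pixels have to be put in correspondence. This step, image registration, is routine in medical imaging, remote sensing, and microscopy, and it is often carried out by maximizing empirical mutual information \cite{VW}. When the images are very noisy, one wants to know what resolution a given reliability demands.

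Error exponents for the max mutual information (MMI) decoder were studied for delay estimation in \cite{SZM} and for images in \cite{RV17}. In channel coding, the finer question of a fixed error probability is answered by the dispersion \cite{PPV10}. Related expansions are known for codes of limited energy \cite{PPV11}, for channels of low capacity \cite{FHJM}, and for universal compression \cite{KS}. These results concern the best code. In registration the code cannot be chosen: its words are rearrangements of a single image, and they are dependent.

Raman and Varshney \cite{RV20} brought the dispersion to registration. Consider images with $n$ pixels and a commutative group of $M$ transformations, where $M$ is polynomial in $n$ and each nontrivial transformation fixes at most $\gamma n$ pixels. Their main result \cite[Thm.~2, Cor.~1]{RV20} is the sufficient condition
\begin{equation}\label{eq:old}
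(1-\gamma)nI\ \ge\ \sqrt{nV}\,Q^{-1}(\epsilon)+3\log M+\Delta ,
\end{equation}
where $\Delta$ depends on the channel.\footnote{The result carries a side condition involving $D^*=\lambda^*I-\log\E e^{\lambda^*\imath}$. As printed, $D^*\le0$ by Jensen's inequality, so the side condition needs repair. We use \eqref{eq:old} as a benchmark and rely on none of the lemmas behind it.} They leave open a converse, a matching achievability bound, and a finite-sample analysis of MMI.

Two other results come close. The Bhattacharyya bound of Cullina, Mittal, and Kiyavash \cite[Lems.~1 and 4]{CMK} applies to any set of permutations. For weakly dependent pixels it requires $(1-\gamma)nI\ge(2+o(1))\log M$. Romanov, Bendory, and Ordentlich \cite[Thm.~4.5]{RBO} find the first-order threshold $nI\sim\log M$ for cyclic shifts of a Gaussian template in Gaussian noise. In a different model, with many Gaussian observations of an unknown template and a fixed group, Xie and Huo \cite{XH} determine the minimax risk in the critical window.

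In this paper we answer the three questions of \cite{RV20}. Our main result (Thm.~\ref{thm:main} and Cor.~\ref{cor:main}) replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
(1-\gamma)nI\ \ge\ \sqrt{(1-\gamma)nV}\,Q^{-1}(\epsilon)+\log M-\tfrac12\log(4\pi\log M)-\tfrac12Q^{-1}(\epsilon)^2+c_E+o(1),
\end{equation}
where $c_E=0.577\ldots$ is Euler's constant. It needs no group structure, allows any $\gamma$, and allows superpolynomial $M$. The condition is also necessary whenever $\gamma\log M\to0$, and for suitable commutative groups with any limiting value of $\gamma$.

For polynomial $M$, such a condition is close to equality only if $I$ is small, so constants that depend on the channel would obscure the answer. Ours depend only on a lower bound for the marginal probabilities of the pixel values. When $\gamma$ is polynomially small, Thm.~\ref{thm:all} obtains the first two terms without even that assumption. For an unknown channel, Thm.~\ref{thm:univ} and Cor.~\ref{cor:univ} give the counterpart of \eqref{eq:new}.

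Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:aware} treats a known channel and Sec.~\ref{sec:univ} an unknown one. Sec.~\ref{sec:concl} describes what remains open.

\section{System Model}\label{sec:model}

As in \cite{RV20}, the two images are memoryless noisy views of an i.i.d.\ scene. A pair of matching pixels thus has a joint law $P$ on $[r]^2$, with marginals $P_X,P_Y$ and channel $W(y|x)=P(x,y)/P_X(x)$. We estimate the transformation of one image relative to the other.

Let $\Pi$ be any known set of $M\ge2$ permutations of $[n]$. The true transformation is uniform on $\Pi$. When it equals $\pi$, the pairs $(X_{\pi(i)},Y_i)$, $i\in[n]$, are i.i.d.\ with law $P$, and we write $\Prob_\pi$ and $\E_\pi$. The subscript $\otimes$ means that all pixels are independent, with the same marginals.

\begin{defn}
The \emph{distance} between transformations is $d(\pi,\sigma)=|\{i:\pi(i)\ne\sigma(i)\}|$. Its minimum and maximum over distinct $\pi,\sigma\in\Pi$ are $d=(1-\gamma)n$ and $\bar d\le n$.
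\end{defn}
For a group, $\gamma n$ is the largest number of fixed points of a nontrivial element.

\begin{defn}
The \emph{error probability} of a decoder $\Phi$ is $P_e(\Phi)=\frac1M\sum_\pi\Prob_\pi[\Phi(\bfX,\bfY)\ne\pi]$. Its minimum $P_e^*$ is attained by maximum likelihood. The decoder $\Phi_{\rm MMI}$ maximizes over $\sigma$ the mutual information $\hat I_\sigma$ of the empirical law $\hat P_\sigma$ of the pairs $(X_{\sigma(i)},Y_i)$.
\end{defn}

\begin{defn}
The law $P$ is \emph{$p$-regular} if $P_X(x)\ge p$ and $P_Y(y)\ge p$ for all $x,y\in[r]$.
\end{defn}
Regularity implies $r\le1/p$. It does not restrict the dependence between the images.

Logarithms are natural, $Q$ is the standard normal tail function, and $|\cdot|$ is the Euclidean or Frobenius norm. Unless we say otherwise, constants, including those in $O(\cdot)$ and $\asymp$, depend only on $p$. We use McDiarmid's inequality in this form: a function of $N$ independent variables, each of which can change it by at most $c$, deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(Nc^2)}$.

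\section{Channel-Aware Image Registration}\label{sec:aware}

We first show that registration is equivalent to a signal detection problem in Gaussian noise, and we read off the achievability and converse bounds from that problem. We then turn to channels that are not regular.

\subsection{Moments of Information Density}

Let $L=P/(P_XP_Y)$ and $\imath=\log L$. Under $P$, the information density $\imath$ has mean $I$, variance $V$, and third absolute central moment $T$. Put $\chi^2=\E_\otimes(L-1)^2$. For a function $g$ on $[r]^2$ let
\[
g_\sigma=\prod_{i=1}^n g(X_{\sigma(i)},Y_i),
\]
so that $L_\sigma=d\Prob_\sigma/d\Prob_\otimes$.

\begin{lemma}\label{lem:moments}
If $P$ is $p$-regular, then $|L-1|\le\chi/p$ and $I\asymp\chi^2$. Moreover, $2I$ and $V$ both equal $\chi^2(1+O(\chi))$. In particular $V=O(I)$.
\end{lemma}
\begin{IEEEproof}
Every cell has mass at least $p^2$ under $P_XP_Y$, which gives the first bound. Next, $I=\E_\otimes[L\log L-L+1]$, $V=\E_\otimes[L\log^2L]-I^2$, and $0\le L\le1/p$. On $[0,1/p]$ we have $u\log u-u+1\asymp(u-1)^2$. On the same interval, both $2(u\log u-u+1)$ and $u\log^2u$ equal $(u-1)^2+O(|u-1|^3)$.
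\end{IEEEproof}

\subsection{Gaussian Reference Problems}

For vectors $u=(u_1,\dots,u_M)$, let $e(u)$ be the least error probability in identifying a uniform index $j$ from $u_j+Z$, where $Z$ is standard Gaussian. The next fact is a standard consequence of the interpolation method of Slepian and Kahane \cite{Sl,Ka}.

\begin{lemma}\label{lem:mono}
If $|u_j-u_l|\le|u'_j-u'_l|$ for all $j,l$, then $e(u')\le e(u)$.
\end{lemma}
\begin{IEEEproof}
Let $\Sigma(t)$ move linearly from the Gram matrix of $u$ to that of $u'$. Take $G\sim N(0,\Sigma(t))$ and $w_j=\exp(G_j-\Sigma_{jj}/2)$. At the two ends, $\frac1M\E\max_jw_j$ is the probability of correct decoding. For $b\ge2$ put $F=\|w\|_b$ and $a_j=(w_j/F)^b$. Gaussian integration by parts gives
\[
\frac{d}{dt}\E F=\frac12\sum_{j,l}\dot\Sigma_{jl}\,\E[w_jw_l\,\partial_j\partial_lF]
=\frac{b-1}{4}\,\E\Big[F\sum_{j,l}a_ja_l(\dot\Sigma_{jj}+\dot\Sigma_{ll}-2\dot\Sigma_{jl})\Big]\ge0 .
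\]
Now let $b\to\infty$.
\end{IEEEproof}

\begin{defn}
Let $\varepsilon_\Pi(t)$ be $e(u)$ for signals with $|u_\pi-u_\sigma|^2=4t\,d(\pi,\sigma)$, such as the permutation matrices scaled by $\sqrt{2t}$. Further, let
\begin{align*}
\varepsilon_0(M,s)&=\Prob\Big[\max_{1\le j<M}Z_j\ge Z_0+\sqrt{2s}\Big],\\
\varepsilon_k(M,s)&=\Prob\Big[\max_{1\le j<M}|Z_j|\ge|Z_0+\sqrt{2s}\,e_1|\Big]\qquad(k\ge1).
\end{align*}
Here the $Z_j$ are independent standard Gaussians, in $\reals$ on the first line and in $\reals^k$ on the second, and $e_1$ is a unit vector.
\end{defn}

Thus $\varepsilon_0(M,s)$ is $e(u)$ for orthogonal signals at squared distance $4s$. The functions with $k\ge1$ are needed in Sec.~\ref{sec:univ}. Each $\varepsilon_k$ decreases in $s$. Each is $1$-Lipschitz in $\sqrt s$, because shifting a standard Gaussian by $v$ moves it by at most $|v|/\sqrt{2\pi}$ in total variation. The union bound gives $\varepsilon_0(M,s)\le Me^{-s/2}$.

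Fix $\epsilon\in(0,1)$, write $q=Q^{-1}(\epsilon)$, and define
\begin{align*}
\Lambda_0&=\log M-\tfrac12\log(4\pi\log M)-\tfrac12q^2+c_E,\\
\Lambda_k&=\log M+\big(\tfrac k2-1\big)\log\log M-\log\Gamma\big(\tfrac k2\big)-\tfrac{k-1}2-\tfrac12q^2+c_E\qquad(k\ge1).
\end{align*}

\begin{lemma}\label{lem:quant}
Given $k\ge0$, $\epsilon$, and $\delta>0$, there is $c>0$ such that, for all large $M$,
\begin{align*}
s\ge q\sqrt{2s}+\Lambda_k+\delta\ &\Longrightarrow\ \varepsilon_k(M,s)\le\epsilon-c/\sqrt{\log M},\\
s\le q\sqrt{2s}+\Lambda_k-\delta\ &\Longrightarrow\ \varepsilon_k(M,s)\ge\epsilon+c/\sqrt{\log M}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $\Xi$ be the maximum in the definition of $\varepsilon_k$. Each variable in it has a tail asymptotic to $A(t^2/2)^\kappa e^{-t^2/2}$. Here $(A,\kappa)=((4\pi)^{-1/2},-\frac12)$ for $k=0$, and $(A,\kappa)=(1/\Gamma(\frac k2),\frac k2-1)$ otherwise. Define $b>0$ by
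\[
b^2/2=\log M+\kappa\log\log M+\log A .
\]
Then $b(\Xi-b)$ converges in law to a standard Gumbel variable, whose mean is $c_E$. For maxima of i.i.d.\ variables with finite moments, convergence to the Gumbel law implies convergence of moments \cite{Pi}.

Put $R=\sqrt{2s}$. For $k=0$ set $\Xi'=\Xi$ and $g=c_E$, so that $\varepsilon_0=\E Q(R-\Xi')$. For $k\ge1$ set $\Xi'=\sqrt{(\Xi^2-S)_+}$ and $g=c_E-\frac{k-1}2$, where $S$ is an independent chi-square variable with $k-1$ degrees of freedom. Then $\varepsilon_k=\E Q(R-\Xi')+O(Q(R))$. Also $b(\Xi-\Xi')\to S/2$ in probability, and
\[
0\le b(\Xi-\Xi')\le b\min\{S/\Xi,\sqrt S\}\le2S+2\sqrt S\,|\Xi-b| ,
\]
which is bounded in $L^2$.

In both cases, therefore, $\E\Xi'=b+(g+o(1))/b$ and $\operatorname{Var}\Xi'=O(b^{-2})$. Since $Q''$ is bounded,
\[
\varepsilon_k(M,s)=Q(R-b-g/b)+o(1/b)\qquad\text{for }R=b+O(1).
\]
The equation $s=q\sqrt{2s}+\Lambda_k\pm\delta$ reads $(R-q)^2=b^2+2g\pm2\delta$. For large $M$ its only nonnegative root satisfies $R-b-g/b=q\pm\delta/b+o(1/b)$. The claims hold at these roots, and they extend by monotonicity in $s$.
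\end{IEEEproof}

\subsection{Achievability and Converse Arguments}

Throughout this subsection $P$ is $p$-regular. We replace $W$ by a Gaussian channel, one pixel at a time. The replacement is paid for by a slight change of signal strength and not by an additive error, so that nothing accumulates over the $n$ pixels.

Let $m_x\in\reals^r$ have coordinates $\sqrt{P_Y(y)}\,(L(x,y)-1)$, and let $G_t$ be the channel $x\mapsto N(\sqrt t\,m_x,\Id)$. For $\beta\ge2$, a channel $K$, and weights $a\in[0,\infty)^r$, define
\[
\Psi_K(a)=\int\Big(\sum_xa_xK(y|x)^\beta\Big)^{1/\beta}dy ,
\]
where the integral is a sum if $K=W$. This is Gallager's function in the range used by Arimoto \cite{Ar}. Its leading behavior for very noisy channels is classical \cite{Ga}. We need a relative error that is uniform in $a$.

\begin{lemma}\label{lem:pixel}
There is a constant $C_1$ such that, if $\zeta=C_1\beta\chi\le\frac12$, then for all $a$,
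\[
\Psi_{G_{1-\zeta}}(a)\le\Psi_W(a)\le\Psi_{G_{1+\zeta}}(a).
\]
\end{lemma}
\begin{IEEEproof}
By homogeneity assume $\sum_xa_x=1$. Put $\bar m=\sum_xa_xm_x$ and $v=\sum_xa_x|m_x-\bar m|^2$. We show that, for $\beta\chi$ below a small constant and $t\in[\frac12,\frac32]$,
\begin{equation}\label{eq:two}
\Psi_W(a)=1+\tfrac{\beta-1}2\,v\,(1+O(\beta\chi)),\qquad
\Psi_{G_t}(a)=1+\tfrac{\beta-1}2\,tv\,(1+O(\beta\chi)).
\end{equation}
The lemma follows on taking $C_1$ large.

For $W$, fix $y$. Let $\bar L=\sum_xa_xL(x,y)=1+O(\chi)$, $u_x=L(x,y)/\bar L-1=O(\chi)$, and $w=\sum_xa_xu_x^2$. As $\sum_xa_xu_x=0$, Taylor's theorem gives
\[
\sum_xa_x(1+u_x)^\beta=1+\tfrac{\beta(\beta-1)}2\,w\,(1+O(\beta\chi)).
\]
The second term is $O(\beta^2\chi^2)$. Hence the summand of $\Psi_W$ at $y$ is
\[
P_Y(y)\bar L\,\big[1+\tfrac{\beta-1}2\,w\,(1+O(\beta\chi))\big].
\]
Since $\sum_yP_Y(y)\bar L=1$ and $\sum_yP_Y(y)\bar L^2w=v$, the first part of \eqref{eq:two} follows.

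For $G_t$, translate the output so that the means are $\mu_x=\sqrt t\,(m_x-\bar m)=O(\chi)$. Then
\[
\Psi_{G_t}(a)=\E\Big(\sum_xa_xe^{\beta z_x}\Big)^{1/\beta},\qquad z_x=\langle\mu_x,Z\rangle-|\mu_x|^2/2 .
\]
By Jensen's inequality this is at most
\[
\Big(\sum_xa_xe^{\beta(\beta-1)|\mu_x|^2/2}\Big)^{1/\beta}\le1+\tfrac{\beta-1}2\,tv\,(1+O(\beta^2\chi^2)).
\]
For the lower bound, let $\kappa(\tau)=\log\sum_xa_xe^{\tau z_x}$ and $\omega=\max_xz_x-\min_xz_x$. We have $\kappa(0)=0$ and $\kappa'(0)=-tv/2$. For $0\le\tau\le\beta$, $\kappa''(\tau)$ is the variance of $z$ under weights that are at least $a_xe^{-\beta\omega}$. Thus $\kappa''(\tau)\ge(1-\beta\omega)\kappa''(0)$. Moreover,
\[
\E\kappa''(0)=tv+\tfrac14\sum_xa_x|\mu_x|^4-\tfrac14(tv)^2\ge tv .
\]
The bound $|z_x|\le|\mu_x|(|Z|+1)$ gives $\E[\omega\kappa''(0)]=O(\chi v)$. Therefore
\[
\Psi_{G_t}(a)\ge1+\E\kappa(\beta)/\beta\ge1-\tfrac12tv+\tfrac\beta2\big(tv-O(\beta\chi v)\big),
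\]
which completes the proof of \eqref{eq:two}.
\end{IEEEproof}

This comparison extends to blocks letter by letter, as comparisons by mutual information do \cite{KM}.

\begin{lemma}\label{lem:code}
For any list of $M$ words in $[r]^n$, let $e_K$ be its least average error probability over the memoryless channel $K$. Under the hypothesis of Lem.~\ref{lem:pixel},
\[
e_{G_{1+\zeta}}-1/\beta\le e_W\le e_{G_{1-\zeta}}+1/\beta .
\]
\end{lemma}
\begin{IEEEproof}
Use a channel $K_i$ at position $i$. Let $w(\mathbf y)\in\reals^M$ be the vector of likelihoods, and put $S=\frac1M\int\|w(\mathbf y)\|_\beta\,d\mathbf y$. We have
\[
\|w\|_\infty\le\|w\|_\beta\le\|w\|_\infty^{1-1/\beta}\|w\|_1^{1/\beta}\le\|w\|_\infty+\|w\|_1/\beta .
\]
So $S$ exceeds the probability of correct decoding by an amount in $[0,1/\beta]$. With the other outputs fixed, the integral over $y_i$ is $\Psi_{K_i}(a)$, for weights $a$ that do not involve $K_i$. By Lem.~\ref{lem:pixel}, changing $K_i$ from $G_{1-\zeta}$ to $W$, or from $W$ to $G_{1+\zeta}$, cannot decrease $S$. Make these changes for $i=1,\dots,n$.
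\end{IEEEproof}

We can now show that, for every family $\Pi$, the channel matters essentially only through $I$.

\begin{theorem}\label{thm:gauss}
There is $C=C(p)$ such that, for every $p$-regular $P$, every $\Pi$, and every $\beta\ge2$ with
\[
\xi=C\big(\beta\sqrt I+\sqrt{\log(M\beta)/d}\,\big)\le\tfrac12 ,
\]
we have
\[
\varepsilon_\Pi((1+\xi)I)-2/\beta\ \le\ P_e^*\ \le\ \varepsilon_\Pi((1-\xi)I)+2/\beta .
\]
\end{theorem}
\begin{IEEEproof}
As in \cite{RBO}, condition on $\bfX$, which is independent of the true transformation. The problem is then to decode the words $(X_{\pi(i)})_{i\le n}$, $\pi\in\Pi$, over $W$. Over $G_t$ these words become signals at squared distances $tD(\pi,\sigma)$, where
\[
D(\pi,\sigma)=\sum_{i:\pi(i)\ne\sigma(i)}|m_{X_{\pi(i)}}-m_{X_{\sigma(i)}}|^2 .
\]
Since $\E m_X=0$ and $\E|m_X|^2=\chi^2$, the mean of this sum is $2\chi^2d(\pi,\sigma)$. The sum involves $d(\pi,\sigma)$ pixels, each in two terms of size $O(\chi^2)$. Apply McDiarmid's inequality, a union bound over pairs, and Lem.~\ref{lem:moments}. With probability at least $1-1/\beta$, all pairs satisfy
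\[
D(\pi,\sigma)=4I\,d(\pi,\sigma)\Big(1+O\big(\chi+\sqrt{\log(M\beta)/d}\,\big)\Big).
\]
If $C$ is large, then $\zeta\le\frac12$, and on this event
\[
(1-\zeta)D(\pi,\sigma)\ge4(1-\xi)I\,d(\pi,\sigma),\qquad(1+\zeta)D(\pi,\sigma)\le4(1+\xi)I\,d(\pi,\sigma).
\]
Apply Lems.~\ref{lem:code} and \ref{lem:mono}, and average over $\bfX$.
\end{IEEEproof}

The main theorem follows by comparison with equidistant signals.

\begin{theorem}\label{thm:main}
For every $p$-regular $P$ and every set $\Pi$ of $M\ge2$ permutations,
\[
\varepsilon_0(M,\bar dI)-\rho\ \le\ P_e^*\ \le\ \varepsilon_0(M,dI)+\rho,
\qquad\rho=C(p)\Big(\frac{\log^2(Md)}{d}\Big)^{1/4}.
\]
\end{theorem}
\begin{IEEEproof}
Put $s_0=2\log(Md)$ and $\beta=(d/s_0^2)^{1/4}\le d$, so that $\rho\asymp1/\beta$. We may assume that $\beta$ exceeds a large constant. Note that $\varepsilon_0(M,s_0)\le1/d\le1/\beta$.

Suppose first that $dI\le s_0$. In Thm.~\ref{thm:gauss} we then have $\xi\sqrt{s_0}=O(\beta s_0/\sqrt d)=O(1/\beta)$. Together with Lem.~\ref{lem:mono}, that theorem gives
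\[
\varepsilon_0(M,(1+\xi)\bar dI)-2/\beta\le P_e^*\le\varepsilon_0(M,(1-\xi)dI)+2/\beta .
\]
The Lipschitz property of $\varepsilon_0$ now proves the upper bound when $dI\le s_0$, and the lower bound when $\bar dI\le s_0$.

If $\bar dI>s_0$, the lower bound is trivial. If $dI>s_0$, let the decoder replace each $Y_i$, independently with some probability, by a fresh sample from $P_Y$. This preserves the marginals. By continuity, the probability can be chosen to make the mutual information equal $s_0/d$. The first case then gives $P_e^*\le\varepsilon_0(M,s_0)+O(1/\beta)=O(1/\beta)$.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
Fix $p$, $\epsilon$, and $\delta>0$. Along any sequence of $p$-regular problems with $M\to\infty$ and $\log M=o(d^{1/4})$, eventually
\begin{align}
dI\ge\sqrt{dV}\,Q^{-1}(\epsilon)+\Lambda_0+\delta\ &\Longrightarrow\ P_e^*<\epsilon,\label{eq:ach}\\
\bar dI\le\sqrt{\bar dV}\,Q^{-1}(\epsilon)+\Lambda_0-\delta\ &\Longrightarrow\ P_e^*>\epsilon.\label{eq:conv}
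\end{align}
\end{corollary}
\begin{IEEEproof}
The growth condition gives $\rho=o(1/\sqrt{\log M})$. Let $N$ denote $d$ or $\bar d$, as appropriate. If $NI\le2\log M$, then $\sqrt{NV}=\sqrt{2NI}+o(1)$ by Lem.~\ref{lem:moments}. The claim then follows from Thm.~\ref{thm:main} and Lem.~\ref{lem:quant}, used with $\delta/2$. If $NI>2\log M$, the first hypothesis of Lem.~\ref{lem:quant} holds for $s=NI$, which proves \eqref{eq:ach}. The hypothesis of \eqref{eq:conv} fails in this case, because $V=O(I)$.
\end{IEEEproof}

\begin{remark}[Every term is optimal]\label{rem:tight}
If $(\bar d-d)\log M=o(d)$, the thresholds in \eqref{eq:ach} and \eqref{eq:conv} agree to within $o(1)$ in the relevant range $dI=O(\log M)$. This covers every family with $\gamma\log M\to0$. Examples are the cyclic shifts, and the group generated by the translations, quarter turns, and reflections of a square torus.

It also covers commutative groups with any limiting value of $\gamma$. Take a prime $\ell$ and any $n\ge\ell^2$, and identify $\ell^2$ of the pixels with $\mathbb F_\ell^2$. Let each polynomial $f$ of degree less than $m$ act by the shear $(u,v)\mapsto(u,v+f(u))$, fixing the remaining pixels. Then $M=\ell^m$ and $\ell^2-m\ell\le d\le\bar d\le\ell^2$. All the conditions hold when $\ell\to\infty$ and $m\log\ell=o(\sqrt\ell)$.
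\end{remark}

\begin{remark}
The leading term persists whenever $M\to\infty$ and $\log M=o(d)$: in that range, $dI\ge(1+\delta)\log M$ implies $P_e^*\to0$. Indeed, by resampling as above we may assume equality. Then $I\to0$, and Thm.~\ref{thm:gauss} applies with $\beta=I^{-1/4}$ and $\xi\to0$. Lems.~\ref{lem:mono} and \ref{lem:quant} finish the argument.
\end{remark}

As an illustration, take the example of \cite{RV20}: uniform binary pixels, a binary symmetric channel, $\gamma=n^{-1/2}$, and $M=n^5$. Condition \eqref{eq:old} asks for $nI\ge(15+o(1))\log n$. By Cor.~\ref{cor:main}, the error probability crosses $\epsilon$ at
\[
nI=5\log n+q\sqrt{10\log n}-\tfrac12\log(20\pi\log n)+\tfrac12q^2+c_E+o(1).
\]

\subsection{Arbitrary Channels}

Regularity excludes sparse images, heavy erasures, and growing alphabets. We now drop it. In this subsection $P$ is any law on a product of two finite sets, and no constant depends on $P$. Rare pixel pairs may now carry much information, so we truncate the information density. For $b\ge2$ let $a_b=\E_P\min(\imath,b)$.

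\begin{lemma}\label{lem:trunc}
We have $\E_\otimes(\sqrt L-1)^2\le a_b$ and $\E_P\min(\imath,b)^2\le2b\,a_b$. If $V>0$ and $t=2+8T/V$, then $V\le8\max(t,t^2/b)\,a_b$.
\end{lemma}
\begin{IEEEproof}
The first quantity equals $\E_P[2(1-e^{-\imath/2})]$, and $2(1-e^{-z/2})\le\min(z,2)$. The second claim follows from $\E_Pe^{-\imath}\le1$ and
\[
\min(z,b)^2\le(b+2)\big(\min(z,b)+e^{-z}-1\big).
\]
To check this, note that the last factor is at least $z^2/2$ for $z\le0$, at least $z^2/(2+z)$ for $0\le z\le b$, and at least $b-1$ for $z>b$.

For the third claim, let $\imath'$ be an independent copy of $\imath$. As $\E|\imath-\imath'|^3\le8T$,
\[
V\le2V-8T/t\le\E\min(|\imath-\imath'|,t)^2\le4\,\E\min(|\imath|,t)^2 .
\]
By the second claim, the last expectation is at most $2ta_t\le2ta_b$ if $t\le b$, and at most $(t/b)^2\,2ba_b$ if $t>b$.
\end{IEEEproof}

The dependence between two alignments factors over permutation cycles. The trace formula in the proof of part (ii) is that of \cite[Lem.~2]{CMK}.

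\begin{lemma}\label{lem:cycle}
Suppose that $\pi$ and $\sigma$ agree at exactly $f$ pixels, and let $g\ge0$.
\begin{enumerate}
\item[(i)] If $\E_\otimes g^2\le1$, then $\E_\pi g_\sigma\le(\E_Pg)^f$.
\item[(ii)] If $g\le L$ and $u=\E_\otimes(g-1)^2$, then $\E_\otimes[g_\pi g_\sigma]\le\exp(fu+nu^2/2)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Both expectations are products over the cycles of $\pi^{-1}\sigma$.

In (i), a fixed point contributes $\E_Pg$. A cycle of length $\ell\ge2$ contributes $\operatorname{tr}B^\ell$, where $B$ is the operator on $L^2(P)$ with kernel $B((x,y),(x',y'))=g(x',y)$. This trace is at most $\|B\|_{\rm HS}^\ell=(\E_\otimes g^2)^{\ell/2}\le1$.

In (ii), a cycle of length $\ell$ contributes $\sum_js_j^{2\ell}$, where $s_1\ge s_2\ge\cdots$ are the singular values of the matrix $\sqrt{P_X(x)P_Y(y)}\,g(x,y)$. For $g=L$ this matrix represents conditional expectation and has norm $1$. Since $0\le g\le L$, we get $s_1\le1$. The matrix lies at Frobenius distance $\sqrt u$ from one of rank one, so $\sum_{j\ge2}s_j^2\le u$. Thus a fixed point contributes at most $1+u$. Each of the at most $n/2$ other cycles contributes at most $1+u^2$.
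\end{IEEEproof}

\begin{theorem}\label{thm:all}
Fix $\alpha>0$ and $\eta\in(0,1]$, and let $M\le n^\alpha$ and $\gamma\le n^{-\eta}$. For every $P$ with $V>0$,
\[
\bigg|P_e^*-Q\Big(\frac{nI-\log M}{\sqrt{nV}}\Big)\bigg|\le C(\alpha,\eta)\bigg(\frac{T}{V^{3/2}\sqrt n}+\frac{\log(2+\sqrt{nV})}{\sqrt{nV}}\bigg).
\]
\end{theorem}
\begin{IEEEproof}
Constants here depend only on $\alpha$ and $\eta$. Put $\nu=\sqrt{nV}$ and $\theta=nT/\nu^3+1/\nu$. Since $T\ge V^{3/2}$, we have $\theta\ge n^{-1/2}$. We may thus assume that $n$ is large and $\theta\le1$. The Berry--Esseen theorem gives
\begin{equation}\label{eq:BE}
\big|\Prob_\pi[\log L_\pi\le z]-Q((nI-z)/\nu)\big|\le\theta\qquad\text{for all }z.
\end{equation}

The converse is the argument of Verd\'u and Han \cite{VH}. Any decoder satisfies
\[
\Prob_\pi[\Phi=\pi]\le\Prob_\pi[L_\pi>\tau]+\tau\,\Prob_\otimes[\Phi=\pi].
\]
Averaging over $\pi$ gives $P_e^*\ge\Prob_\pi[L_\pi\le\tau]-\tau/M$. Take $\tau=M/(2+\nu)$ and use \eqref{eq:BE}.

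For achievability put $b=\frac\eta3\log n$, $A=e^b$, and $a=a_b>0$.

\emph{Case 1: $\nu\ge b$ or $na\ge b^2$.} We show that $P_e^*=O(\theta)$. First we check that $b/(na)=O(\theta)$. If $\nu\ge b$, then Lem.~\ref{lem:trunc}, in which $t\le8\theta\nu$, gives
\[
b/(na)\le8\max(tb,t^2)/\nu^2\le512\,\theta .
\]
Otherwise $b/(na)\le1/b\le1/\nu\le\theta$.

Decode by maximizing $S_\sigma=\sum_i\min(\imath(X_{\sigma(i)},Y_i),b)$. By Chebyshev's inequality and Lem.~\ref{lem:trunc}, $\Prob_\pi[S_\pi\le na/2]\le8b/(na)$. Next take $g=\min(L,A)^{1/2}$, so that $g_\sigma=e^{S_\sigma/2}$. For $z\le b$ we have $e^{z/2}\le1+z/2+e^{b/2}z^2/8$, and hence $\E_Pg\le1+Aa$. Markov's inequality and Lem.~\ref{lem:cycle}(i) give, for $\sigma\ne\pi$,
\[
\Prob_\pi[S_\sigma\ge na/2]\le e^{-na/4+\gamma nAa}\le e^{-na/8}.
\]
Thus $P_e^*\le8b/(na)+Me^{-na/8}$, which is $O(b/(na))$ if $na\ge16\log M$. If instead $na<16\log M$, then $b/(na)\ge\eta/(48\alpha)$, and the same estimate is trivial.

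\emph{Case 2: $\nu<b$ and $na<b^2$.} Take $g=L\ind{L\le A}$ and decode by maximizing $g_\sigma$. Since $(g-1)^2\le4A(\sqrt L-1)^2$, Lem.~\ref{lem:trunc} gives $u=\E_\otimes(g-1)^2\le4Ab^2/n$. So $\gamma nu+nu^2/2\le1$ for large $n$.

Let $\tau=M(2+\nu)$. Under $\Prob_\pi$, an error requires one of three events: $g_\pi\ne L_\pi$; or $L_\pi\le\tau$; or $g_\pi=L_\pi$ and $g_\sigma>\tau$ for some $\sigma\ne\pi$. For the first, note that
\[
\min(I,b)\le a+\sqrt V\le b^2/n+b/\sqrt n\le b/2 .
\]
Hence $I\le b/2$, and the first event has probability at most $nP[\imath>b]\le8nT/b^3\le8\theta$. The second is handled by \eqref{eq:BE}. By Lem.~\ref{lem:cycle}(ii), the third has probability at most $\sum_{\sigma\ne\pi}\E_\otimes[g_\pi g_\sigma]/\tau\le e/(2+\nu)$. Adding the three bounds proves the theorem.
\end{IEEEproof}

The logarithm in the remainder cannot be removed, because of the $\log\log M$ term in Cor.~\ref{cor:main}. Thm.~\ref{thm:main} assumes regularity and Thm.~\ref{thm:all} assumes few fixed points. The next example shows that one cannot drop both.

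\begin{remark}\label{rem:counter}
Fix an integer $K\ge2$, let $\ell$ be any prime, and let $m\to\infty$. Let $v\in\mathbb F_\ell^m$ act on the pixels $(w,t)\in\mathbb F_\ell^m\times\mathbb F_\ell$ by $(w,t)\mapsto(w,t+\langle v,w\rangle)$. This commutative group has $M=\ell^m<n$ and $\gamma=1/\ell=n^{-1/(m+1)}$.

Let $X$ be uniform on $\ell^{2K}$ symbols. Let $Y$ equal $X$ with probability $m/(2n)$, and be erased otherwise. Then $nI=K\log M$, $\sqrt{nV}=o(\log M)$, and both remainder terms in Thm.~\ref{thm:all} tend to zero. However, given $\bfX$ and the $N$ unerased positions, $\bfY$ can take at most $\ell^N$ values. So any decoder succeeds with conditional probability at most $\ell^{N-m}$. Since $N/m\to\frac12$ in probability, $P_e^*\to1$.

Thus $\eta$ cannot tend to zero in Thm.~\ref{thm:all}, however slowly. With $\ell=2$, the example shows that no constant in front of $\log M$ makes \eqref{eq:old} valid uniformly over all channels.
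\end{remark}

\section{Universal Image Registration: Cost of an Unknown Channel}\label{sec:univ}

We return to $p$-regular laws on $[r]^2$, with $r\ge2$, and set $k=(r-1)^2$. Throughout this section $M\le n^\alpha$, $\gamma\le n^{-\eta}$ with $0<\eta\le\frac12$, and $n$ is sufficiently large. Constants may depend on $p,\alpha,\eta$, and $\tO(\cdot)$ also hides powers of $\log n$.

\subsection{Correlation Statistics}

Choose $f,g:[r]\to\reals^{r-1}$ with mean zero and identity covariance under $P_X$ and $P_Y$, respectively. They are bounded by constants. The laws with these marginals have the form
\[
L(x,y)=1+n^{-1/2}f(x)^\top\Theta\,g(y),\qquad R:=|\Theta|=\sqrt n\,\chi .
\]
We regard the matrix $\Theta$ as a vector in $\reals^k$, and likewise
\[
U_\sigma=n^{-1/2}\sum_if(X_{\sigma(i)})g(Y_i)^\top .
\]

Fix the true transformation $\pi$. Let $\calE$ be the event that, for all $\sigma,\tau\in\Pi$, the empirical laws of $(X_{\sigma(i)},Y_i)_i$ and $(X_{\sigma(i)},X_{\tau(i)})_i$ are within $C\sqrt{\log n/n}$ of their means. Each of the $n$ independent pixel pairs enters at most two terms of such a law. So McDiarmid's inequality gives $\Prob_\pi[\calE]\ge1-1/n$ for a suitable $C$. Finally, define the margin
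\[
H(u)=\max_{\sigma\ne\pi}|u_\sigma|-|u_\pi| .
\]

\begin{lemma}\label{lem:clt}
If $R\le2\log n$ and $|t|\le n^{-1/5}$, then
\[
\Prob_\pi[H(U)\ge t]=\varepsilon_k(M,R^2/2)+\tO(n^{-\eta/4}).
\]
\end{lemma}
\begin{IEEEproof}
We use Lindeberg's method with a smoothed maximum, as in \cite{Ch,CCK}. Let
\[
H_1(u)=\log\sum_{\sigma\ne\pi}\exp\sqrt{1+|u_\sigma|^2}-\sqrt{1+|u_\pi|^2}.
\]
Then $|H_1-H|\le1+\log M$. For $j=1,2,3$, the absolute values of the $j$th partial derivatives of $H_1$ sum to $O(1)$. Indeed, this holds for log-sum-exp, whose derivatives are joint cumulants of indicators of disjoint events. Each inner function has $k$ variables and bounded derivatives of these orders.

Let $\phi_0$ increase smoothly from $0$ to $1$ on $[0,1]$ and be constant on either side. For $\lambda\ge1$, the two functions
\[
\phi(u)=\phi_0\big(H_1(\lambda u)-\lambda t\pm(2+\log M)\big)
\]
bracket $\ind{H(u)\ge t}$. They differ from it only where $|H-t|\le(4+2\log M)/\lambda$. Their $j$th derivative sums are $O(\lambda^j)$.

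Condition on an image $\bfX$ that satisfies the conditions of $\calE$ involving $\bfX$ alone. The vectors $g(Y_i)$ are then independent, with means $n^{-1/2}\Theta^\top f(X_{\pi(i)})$ and covariances $\Id+\tO(n^{-1/2})$. Replace them one at a time by Gaussian vectors with the same means and covariances. By Taylor's theorem, each replacement changes $\E\phi(U)$ by $O(\lambda^3n^{-3/2})$.

The resulting Gaussian array has means $\Gamma_{\sigma\pi}\Theta$ and covariance blocks $\Gamma_{\sigma\tau}\otimes\Id+\tO(n^{-1/2})$, where
\[
\Gamma_{\sigma\tau}=\frac1n\sum_if(X_{\sigma(i)})f(X_{\tau(i)})^\top=\ind{\sigma=\tau}\,\Id+\tO(n^{-\eta}).
\]
Interpolate these means and covariances linearly to those of $U'_\sigma=Z_\sigma+\ind{\sigma=\pi}\Theta$, where the $Z_\sigma$ are independent standard Gaussians. By Gaussian integration by parts, this changes $\E\phi$ by $\tO(\lambda^2n^{-\eta})$.

A sphere in $\reals^k$ has Gaussian surface measure at most $k$, as one sees by projecting along each axis. So $|U'_\pi|$, and hence $H(U')$, has density at most $k$. Therefore
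\[
\Prob_\pi[H(U)\ge t]=\Prob[H(U')\ge0]+\tO(\lambda^3n^{-\eta}+\lambda^{-1}+n^{-1/5}).
\]
Take $\lambda=n^{\eta/4}$.
\end{IEEEproof}

\subsection{Performance Analysis}

We now find the error of MMI and show that no decoder does better uniformly. The converse averages over a sphere of channels, following Wald's approach to optimal tests \cite{Wa}.

\begin{theorem}\label{thm:univ}
Under the assumptions of this section, the following hold.
\begin{enumerate}
\item[(a)] For every $p$-regular $P$,
\[
P_e(\Phi_{\rm MMI})=\varepsilon_k(M,nI)+\tO(n^{-\eta/4}).
\]
\item[(b)] Fix marginals bounded below by $p$, and fix $s\in[0,\log^2n]$. For every decoder $\Phi$, which may depend on the marginals and on $s$, some law with these marginals has $s\le nI\le s+n^{-1/5}$ and
\[
P_e(\Phi)\ge\varepsilon_k(M,s)-\tO(n^{-\eta/4}).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Call a score \emph{radial} if, on $\calE$, it ranks $\sigma$ strictly above $\tau$ whenever $|U_\sigma|\ge|U_\tau|+n^{-1/5}$. On $\calE$, the maximizer of a radial score is correct if $H(U)<-n^{-1/5}$, and wrong if $H(U)\ge n^{-1/5}$. By Lem.~\ref{lem:clt}, for $R\le2\log n$ its error probability is
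\begin{equation}\label{eq:radial}
\varepsilon_k(M,R^2/2)+\tO(n^{-\eta/4}).
\end{equation}
In that range, Lem.~\ref{lem:moments} gives $R=\sqrt{2nI}+\tO(n^{-1/2})$. Also, on $\calE$, every $\hat P_\sigma$ equals $P_XP_Y+\tO(n^{-1/2})$.

(a) Let $R\le2\log n$, and work on $\calE$. Apply Lem.~\ref{lem:moments} to the $\frac p2$-regular law $\hat P_\sigma$, and then Parseval's identity:
\begin{align*}
2\hat I_\sigma&=\sum_{x,y}\frac{(\hat P_\sigma(x,y)-\hat P_X(x)\hat P_Y(y))^2}{P_X(x)P_Y(y)}+\tO(n^{-3/2})\\
&=\big|n^{-1/2}U_\sigma-\bar f\bar g^\top\big|^2+\tO(n^{-3/2}).
\end{align*}
Here $\bar f$ and $\bar g$ are the sample means of $f$ and $g$, both $\tO(n^{-1/2})$. Hence $2n\hat I_\sigma=|U_\sigma|^2+\tO(n^{-1/2})$. A gap of $n^{-1/5}$ between two norms gives a gap of at least $n^{-2/5}$ between their squares. So $\hat I_\sigma$ is radial, and \eqref{eq:radial} with the Lipschitz property of $\varepsilon_k$ proves the claim.

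Now let $R>2\log n$, and put $\gamma_\sigma=1-d(\pi,\sigma)/n$. The mean of $\hat P_\sigma$ is $\gamma_\sigma P+(1-\gamma_\sigma)P_XP_Y$. On $\calE$, Lem.~\ref{lem:moments} gives
\[
\sqrt{\hat I_\sigma}\asymp|\hat P_\sigma-\hat P_X\hat P_Y|=\gamma_\sigma|P-P_XP_Y|+O(\sqrt{\log n/n}).
\]
We have $|P-P_XP_Y|\asymp R/\sqrt n$, $\gamma_\pi=1$, and $\gamma_\sigma\le n^{-\eta}$ for $\sigma\ne\pi$. So MMI is correct on $\calE$. Since $nI\asymp R^2$, a union bound also gives $\varepsilon_k(M,nI)\le1/n$.

(b) Put $R=\sqrt{2s}+n^{-1/4}\le2\log n$. Every $\Theta$ with $|\Theta|=R$ defines a probability law, and this law has $s\le nI\le s+n^{-1/5}$. Give $\Theta$ the uniform prior on this sphere. The Bayes decoder maximizes the spherical average $\bar L_\sigma$ of the likelihood ratios $L_\sigma$. On $\calE$, expanding the logarithm shows that, uniformly in the point $\Theta'$ of the sphere at which $L_\sigma$ is evaluated,
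\[
\log L_\sigma=\langle\Theta',U_\sigma\rangle-R^2/2+R^2\,\tO(n^{-1/2}).
\]
Consequently
\[
\log\bar L_\sigma=\psi(R|U_\sigma|)-R^2/2+R^2\,\tO(n^{-1/2}),
\]
where $\psi(t)=\log\E e^{t\omega_1}$ and $\omega$ is uniform on the unit sphere of $\reals^k$.

The function $\psi$ is even and convex, with $\psi(0)=0$ and $\psi''(0)=1/k$. So it increases on $[0,\infty)$, and $\psi(t+u)-\psi(t)\ge\psi(u)\ge cu^2$ for $t\ge0$ and $0\le u\le1$. Taking $u=Rn^{-1/5}$ shows that $\bar L_\sigma$ is radial. By \eqref{eq:radial}, the Bayes decoder has error $\varepsilon_k(M,s)+\tO(n^{-\eta/4})$ at every point of the sphere. The error of $\Phi$, averaged over the sphere, is at least that of the Bayes decoder.
\end{IEEEproof}

\begin{corollary}\label{cor:univ}
Fix $r$, $\epsilon$, and $\delta>0$, and let $M\to\infty$. Eventually MMI has error below $\epsilon$ for every $p$-regular law with
\[
nI\ge\sqrt{nV}\,Q^{-1}(\epsilon)+\Lambda_k+\delta .
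\]
With $-\delta$ in place of $\delta$, no decoder has this property, even among laws with known marginals.
\end{corollary}
\begin{IEEEproof}
The remainder in Thm.~\ref{thm:univ} is $o(1/\sqrt{\log M})$. The first claim follows from part (a), as in Cor.~\ref{cor:main}. For the second, apply part (b) with $s=q\sqrt{2s}+\Lambda_k-\delta/2$. The resulting law has $nI-q\sqrt{nV}=\Lambda_k-\delta/2+o(1)$, and the error under it exceeds $\epsilon$ by Lem.~\ref{lem:quant}.
\end{IEEEproof}

By Rem.~\ref{rem:tight}, the threshold for a known channel is $\Lambda_0$ in this setting. The cost of universality is therefore
\[
\Lambda_k-\Lambda_0=\frac{k-1}2\,(\log\log M-1)+\log\frac{2\sqrt\pi}{\Gamma(k/2)}
\]
nats for the whole image, up to $o(1)$. For binary images $k=1$, and the cost is one bit, which pays for the unknown sign of the correlation. The number of permutation cycles, which enters the error exponent bounds of \cite{RV20}, plays no role at a fixed error probability.

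\section{Conclusion}\label{sec:concl}

For regular pixel marginals, the registration error lies, up to a vanishing term, between the errors of two orthogonal signal sets. These are determined by the smallest and largest distances between transformations. The resulting sufficient condition is optimal through its constant term. With few fixed points, the normal approximation holds for all channels, and among regular laws MMI attains the best threshold available to a universal decoder.

Some questions remain. When the distances in $\Pi$ vary widely, Thm.~\ref{thm:gauss} reduces the problem to $\varepsilon_\Pi$, for which we have no closed form. When irregular channels are combined with many fixed points, Rem.~\ref{rem:counter} shows that even the leading term changes. We also do not claim that the remainders in Thms.~\ref{thm:main} and \ref{thm:univ} decay at the best possible rates.

\end{document}
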